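# ON THE CONDITIONS THAT MAKE THE ACQUISITION OF PHONOTACTICS TRACTABLE IN OPTIMALITY THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract** — A learner of phonotactics must find a ranking whose language contains the data and is minimal with respect to inclusion. Magri (2011) asks which phonologically plausible assumptions make this problem tractable. This paper gives an answer in terms of *reversibility*, a condition that IDENT constraints satisfy whatever the markedness constraints are. In idempotent, reversible typologies, Biased Constraint Demotion solves the problem exactly once the order of the $f$ faithfulness constraints is given. Without that order, the problem is solved in $2^f$ times polynomial time whenever the data determine the language. The complexity of the problem is then classified for every fixed set of segmental faithfulness constraints that obey the triangle inequality. In Harmonic Grammar, the problem is NP-hard for all of these sets. In particular, with one IDENT constraint and arbitrary markedness, it is polynomial for ranked constraints and NP-hard for weighted ones.

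## 1. INTRODUCTION

Children learn which sound sequences their language forbids by listening to sequences that it allows. A hypothesis that forbids too much is sooner or later contradicted by the data. A hypothesis that forbids too little never is. A theory of grammar should therefore explain how a learner with limited resources finds a sufficiently restrictive hypothesis. Within Optimality Theory (OT; Prince and Smolensky 2004), Magri (2011) formalizes this task as the *Restrictiveness problem*. I consider its purely phonotactic case (1), in which the data are surface forms, taken as their own underlying forms.

(1) *Given:* a typology, and a finite set $D$ of forms drawn from one of its languages;
*Find:* a ranking whose language contains $D$ and properly includes no other language of the typology that contains $D$.

Magri argues that the problem is intractable when the typology is arbitrary. He concludes that the central task is to find plausible assumptions that provably make it tractable. As a test case, he proposes short strings of feature bundles, with one IDENT constraint per feature. He asks which graphs of feature interaction, and which patterns of banned feature values, the markedness constraints can then be allowed to have. He also asks whether a fixed order of the faithfulness constraints, such as Steriade's (2001) P-map, would help. Finally, he conjectures that the difficulty is shared by Harmonic Grammar (HG; Legendre et al. 1990).

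Few positive guarantees are available. Biased Constraint Demotion (Prince and Tesar 2004) and Low Faithfulness Constraint Demotion (Hayes 2004) are heuristics. The closest results to those below are due to Magri (2013); see also Magri and Kager (2015). They establish restrictiveness of an error-driven learner on special target languages, for which the relative ranking of the faithfulness constraints is irrelevant. I take from that work the idea that a symmetric candidacy relation lets faithful data reveal markedness rankings. The guarantees proved here cover *every* language of the typologies considered.

Call the data *decisive* if one of the languages that contain them is included in all the others. These are exactly the data for which all solutions of (1) generate the same language. Call the data *complete* if they are themselves a language of the typology. Complete data are decisive.

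Section 2 introduces reversibility and proves the main result. With the faithfulness order given, problem (1) is tractable for all data. Without it, decisive data cost only a further factor exponential in the number of faithfulness constraints. In Magri's test case with freely combining features, that factor is polynomial in the size of the instance, so no assumption on the markedness graph or on the banned patterns is needed. Section 3 locates the boundary of tractability, with the outcome summarized in (2).

(2)

| Fixed set of segmental faithfulness constraints | OT, all data | OT, decisive data | HG, decisive data |
|---|---|---|---|
| symmetric and nested | polynomial | polynomial | NP-hard |
| symmetric, not nested | NP-hard | polynomial | NP-hard |
| not all symmetric | NP-hard | NP-hard | NP-hard |

Section 4 discusses the resulting argument for strict domination. The reductions are collected in the Appendix.

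## 2. WITH REVERSIBLE REPAIRS, THE ACQUISITION OF PHONOTACTICS IS EASY

A *typology* has a countable set $\mathcal X$ of forms, which serve as both underlying and surface forms. Each form $x$ has a finite set $Gen(x)$ of candidates $\alpha: x\to y$, including the *faithful* candidate $1_x: x\to x$. Two candidates may share their surface form and differ in their correspondence relation.

The constraint set $\mathcal C=\mathcal F\cup\mathcal M$ consists of $f$ faithfulness constraints and $m$ markedness constraints. Each assigns a nonnegative integer to every candidate. A markedness constraint looks only at the surface form. A faithfulness constraint assigns zero to faithful candidates. I write $\mathrm{viol}(\alpha)$ for the set of faithfulness constraints that $\alpha$ violates.

Under a ranking $\gg$, one candidate *beats* another if it has fewer violations of the highest constraint that distinguishes them. The unbeaten candidates of $x$ are its *winners*, and ties are allowed. The language $\mathcal L(\gg)$ is the set of surface forms of winners, and its members are *licit*.

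Write $|Gen(Y)|$ for the size of the largest candidate set of a form in $Y$. As in Magri (2011), the *size* of an instance of (1) with finite $\mathcal X$ is $\max\{|\mathcal C|,|\mathcal X|,|Gen(\mathcal X)|\}$. Violation counts are compared at unit cost.

The results of this section rest on the two conditions in (3).

(3) a. The typology is *idempotent* if, under every ranking, the faithful candidate of every licit form is a winner.

b. The typology is *reversible* if, for any two candidates $\alpha:x\to y$ and $\beta:x\to z$, there is a candidate $\gamma:y\to z'$ such that
$$\mathrm{viol}(\gamma)\subseteq \mathrm{viol}(\alpha)\cup \mathrm{viol}(\beta)\qquad\text{and}\qquad M(z')\le M(z)\ \text{ for all } M\in\mathcal M .$$

Idempotency is the usual justification for treating surface forms as their own underlying forms (Tesar 2014; Magri 2018). Reversibility says that a repair closes no options. Its case $\beta=1_x$ says that a repair can be undone, or bettered, without violating any new faithfulness constraint.

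Both conditions hold in the families in (4). The first includes the IDENT constraints of McCarthy and Prince (1995), as well as their restrictions to fixed positions such as the onset slot. Features may have any number of values, and "undefined" counts as a value.

(4) a. *Feature change.* The forms are partitioned into finite classes, for instance the strings with a given skeleton. Each form has one candidate for each form in its class. Every faithfulness constraint satisfies $F(x,y)=F(y,x)$ and $F(x,z)\le F(x,y)+F(y,z)$. The markedness constraints are arbitrary.

b. *Feature change and deletion.* The forms are all strings over a finite inventory, or all those up to a given length. A candidate deletes any segments and changes the others freely. The faithfulness constraints are MAX and any number of context-free IDENT constraints. The markedness constraints are arbitrary, except that the empty string violates none.

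**Lemma 1.** *The typologies in (4) are idempotent and reversible.*

*Proof.* Idempotency follows by the triangle inequality argument of Magri (2018). In both families, candidates $\alpha:x\to y$ and $\beta:y\to z$ compose to a candidate $\gamma:x\to z$ with $F(\gamma)\le F(\alpha)+F(\beta)$ for all $F\in\mathcal F$. Hence $C(\gamma)-C(\alpha)\le C(\beta)-C(1_y)$ for every constraint $C$. If $\beta$ beats $1_y$, then $\gamma$ beats $\alpha$. So if $\alpha$ is a winner, $1_y$ is a winner too.

For reversibility, take $\alpha:x\to y$ and $\beta:x\to z$. If neither deletes, let $\gamma$ be the candidate $y\to z$ that deletes nothing. Symmetry and the triangle inequality give $F(\gamma)\le F(\alpha)+F(\beta)$. If one of them deletes, then it violates MAX. Let $\gamma$ delete all of $y$. This candidate violates at most MAX, and its surface form has no markedness violations. $\square$

The main result is the following.

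**Claim 1.** *Consider problem (1) for idempotent, reversible typologies.*

*a. If only rankings with a given order of the faithfulness constraints are admitted, the problem can be solved for all data in time polynomial in $\max\{|\mathcal C|,|D|,|Gen(D)|\}$. The set $\mathcal X$ may be infinite.*

*b. If all rankings are admitted, the problem can be solved for decisive data in time $2^f$ times a polynomial in the size of the instance.*

The first step of the proof shows that an overgeneralization can be detected in positive data. Suppose that the learner ranks markedness over faithfulness wherever the target does. If the learner wrongly accepts a form, then it wrongly *rejects* the target's repair of that form. That repair is licit, so the learner can hear it.

**Lemma 2.** *In an idempotent, reversible typology, let $\gg$ and $\gg'$ be rankings such that $M\gg' F$ implies $M\gg F$, for all $M\in\mathcal M$ and $F\in\mathcal F$. If $x\in\mathcal L(\gg)\setminus\mathcal L(\gg')$ and $\alpha:x\to y$ is a winner under $\gg'$, then $y\in\mathcal L(\gg')\setminus\mathcal L(\gg)$. In particular, $\mathcal L(\gg')$ is not a proper subset of $\mathcal L(\gg)$.*

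*Proof.* Since $x\notin\mathcal L(\gg')$, the winner $\alpha$ beats $1_x$ under $\gg'$. The deciding constraint must be a markedness constraint, and it is $\gg'$-above all of $\mathrm{viol}(\alpha)$. By hypothesis, it is also $\gg$-above all of $\mathrm{viol}(\alpha)$.

Therefore the $\gg$-highest constraint that distinguishes $\alpha$ from $1_x$ is a markedness constraint $M$, ranked above all of $\mathrm{viol}(\alpha)$. By idempotency, $1_x$ is a winner under $\gg$. Hence $M(x)<M(y)$.

Apply (3b) to $\alpha$ and $1_x$, and compare the resulting candidate $\gamma:y\to z'$ with $1_y$ under $\gg$. The candidate $\gamma$ violates no faithfulness constraint above $M$. Every markedness constraint $M'$ above $M$ has $M'(z')\le M'(x)=M'(y)$. Finally, $M(z')\le M(x)<M(y)$. So $\gamma$ beats $1_y$, and idempotency gives $y\notin\mathcal L(\gg)$. On the other hand, $y\in\mathcal L(\gg')$ because $\alpha$ is a winner under $\gg'$. $\square$

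The second step builds rankings to which Lemma 2 applies. For $T\subseteq\mathcal C$, call a candidate of $x$ *$T$-tied* if no constraint in $T$ distinguishes it from $1_x$. Say that $x$ *passes $M$ given $T$* if no $T$-tied candidate of $x$ has fewer violations of $M$ than $x$ has. A form that passes $M$ given $T$ also passes it given any larger set. Since no faithfulness constraint prefers another candidate to $1_x$, idempotency yields (5).

(5) $x\in\mathcal L(\gg)$ iff $x$ passes every $M\in\mathcal M$ given the set of constraints ranked above $M$.

The operator (6) adds to $T$ the markedness constraints that the data allow to be ranked next.

(6) $\Phi_D(T)=T\cup\{M\in\mathcal M\mid \text{every } d\in D \text{ passes } M \text{ given } T\}$

The set $\Phi_D(T)$ grows with $T$ and shrinks as $D$ grows. For $S\subseteq\mathcal F$, put $T_D(S)=\Phi_D^m(S)$. This is the least fixed point of $\Phi_D$ that includes $S$, and its faithfulness constraints are exactly those in $S$. It too grows with $S$ and shrinks as $D$ grows.

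Given an order $\pi=(F_1,\dots,F_f)$ of $\mathcal F$, algorithm (7) builds a ranking $\gg_\pi$ from the top down. It is Prince and Tesar's Biased Constraint Demotion, with $\pi$ in place of their heuristics for choosing among faithfulness constraints.

(7) Start with $T=\emptyset$. For $k=0,\dots,f$:

a. if $k>0$, rank $F_k$ next and add it to $T$;

b. repeat $m$ times: rank the members of $\Phi_D(T)\setminus T$ next, in a fixed alphabetical order, and add them to $T$.

Write $S_k=\{F_1,\dots,F_k\}$. Stage $k$ ends with $T=T_D(S_k)$. Indeed, by induction, step (7b) starts from a set that lies between $S_k$ and $T_D(S_k)$.

**Lemma 3.** *In an idempotent typology, let $D\subseteq\mathcal L(\gg')$. For every $\pi$, algorithm (7) ranks all the constraints, and $D\subseteq\mathcal L(\gg_\pi)$. If $\pi$ is the faithfulness order of $\gg'$, then $M\gg'F$ implies $M\gg_\pi F$.*

*Proof.* Let $S_M$ be the set of faithfulness constraints $\gg'$-above $M$. I show that $M\in T_D(S_M)$, by induction down $\gg'$. Any markedness constraint $M'$ above $M$ lies in $T_D(S_{M'})\subseteq T_D(S_M)$. So all constraints above $M$ lie in $T_D(S_M)$. By (5), all data pass $M$ given $T_D(S_M)$. That set is a fixed point of $\Phi_D$, so it contains $M$.

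It follows that $T_D(\mathcal F)=\mathcal C$, so (7) ranks every constraint. By (5) and (6), the data are licit under $\gg_\pi$. If $\pi$ is the order of $\gg'$, then $S_M$ is one of the sets $S_k$. Thus (7) ranks $M$ before every faithfulness constraint outside $S_M$. $\square$

Claim 1a follows. By Lemmas 2 and 3, no ranking $\gg'$ with order $\pi$ has $D\subseteq\mathcal L(\gg')\subsetneq\mathcal L(\gg_\pi)$. Moreover, algorithm (7) inspects only the candidates of the data, and does so polynomially many times.

The third step dispenses with the order. To see what is at stake, take Magri's voicing example. The classes are {ta, da} and {rat, rad}. The constraint $M$ bans voiced obstruents, $F_{\rm gen}$ protects voicing everywhere, and $F_{\rm pos}$ protects it in onsets. On the data {da, rat}, one order yields $F_{\rm pos}\gg M\gg F_{\rm gen}$, which excludes [rad]. The other yields $F_{\rm gen}\gg M\gg F_{\rm pos}$, which does not. The learner can postpone the choice by accepting only the forms that all orders accept, as in (8).

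(8) $H(D)=\bigcap_\pi \mathcal L(\gg_\pi)$

**Lemma 4.** *In an idempotent, reversible typology, let $L$ be a language with $D\subseteq L\subseteq H(D)$. Then $H(D)=L=\mathcal L(\gg_\pi)$ for some $\pi$.*

*Proof.* Let $\pi$ be the faithfulness order of a ranking that generates $L$. We have $L\subseteq H(D)\subseteq\mathcal L(\gg_\pi)$. By Lemmas 2 and 3, $L$ is not a proper subset of $\mathcal L(\gg_\pi)$. $\square$

There are $f!$ orders, but their rankings can share their parts, as in the subset method of Held and Karp (1962). Form a graph whose nodes are a start node and the subsets of $\mathcal F$. It has an arc from the start node to $\emptyset$, and an arc from $S$ to $S\cup\{F\}$ for each $F\notin S$. This makes $f2^{f-1}+1$ arcs. Orders correspond to paths from the start node to $\mathcal F$, and each arc corresponds to one stage of (7).

The stage for the arc from $S$ to $S\cup\{F\}$ starts from $T_D(S)$, whichever path led to $S$. So the arc alone determines which markedness constraints are ranked in that stage, and which set lies above each of them. Say that $x$ *passes the arc* if it passes each of these constraints given the corresponding set. By (5), $x\in\mathcal L(\gg_\pi)$ iff $x$ passes all arcs of the path $\pi$. Every arc lies on some path, so $x\in H(D)$ iff $x$ passes all arcs of the graph. Thus $H(D)$ can be computed within the time bound of Claim 1b. It remains to recover a single ranking.

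**Lemma 5.** *Under the hypotheses of Lemma 4, with $\mathcal X$ finite, a ranking that generates $L$ can be computed from $D$ in time $2^f$ times a polynomial in the size of the instance.*

*Proof.* Compute $L=H(D)$. For $T\subseteq\mathcal C$, let $V(T)$ be the set of forms that have a $T$-tied candidate with surface form in $L$. I first establish (9).

(9) If $\mathcal L(\gg)=L$ and $T$ is a top segment of $\gg$, then $x\in V(T)$ iff $x$ passes every markedness constraint in $T$ given the constraints above it.

Suppose that $x$ passes these constraints. A candidate of $x$ that is not $T$-tied is then beaten by $1_x$. So the winners of $x$ are $T$-tied, and $x\in V(T)$.

Conversely, let $\alpha:x\to y$ be $T$-tied, with $y\in L$. Suppose that $x$ fails some $M\in T$ given the set $U\subseteq T$ above $M$. Then some $U$-tied candidate $\beta:x\to z$ has $M(z)<M(x)$. Take $\gamma:y\to z'$ from (3b). It violates no faithfulness constraint in $U$. Each markedness constraint $M'\in U$ has $M'(z')\le M'(z)=M'(x)=M'(y)$. Also $M(z')\le M(z)<M(x)=M(y)$. So $\gamma$ beats $1_y$, which contradicts idempotency. This proves (9).

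Now label the start node with $\mathcal X$ and each node $S$ with $V(T_D(S))$. Call an arc *safe* if every form that belongs to the label of its tail and passes the arc also belongs to the label of its head. Each arc can be tested in polynomial time.

By Lemma 4, some path generates $L$. By (9), all arcs of that path are safe, and the node $\mathcal F$ has the label $V(\mathcal C)=L$. So a search of the graph finds a path $\pi$ of safe arcs from the start node to $\mathcal F$. A form in $\mathcal L(\gg_\pi)$ passes all of these arcs. It therefore belongs to each successive label, and finally to $L$. Hence $\mathcal L(\gg_\pi)\subseteq L=H(D)\subseteq\mathcal L(\gg_\pi)$. $\square$

Claim 1b follows. If $D$ is decisive, its least language $L$ is included in every $\mathcal L(\gg_\pi)$, by Lemma 3. So $D\subseteq L\subseteq H(D)$, and Lemma 5 applies.

The same proof covers a P-map that fixes only a partial order of $\mathcal F$. One keeps just the nodes that are upward closed in that order, and their number replaces $2^f$.

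Let me now return to Magri's test case. Its forms have one or two segments, described by $N$ features. The generating function changes features, and it may delete one of two segments. The markedness constraints count banned configurations, so that $M(ab)\ge M(a)+M(b)$. The typology is idempotent, by the proof of Lemma 1.

Add the empty string as an unmarked form, and let it replace the one-segment candidates of each string $ab$. This does not change which nonempty forms are licit under any ranking. If $ab$ violates a markedness constraint above MAX, then it is beaten by the empty string, and also by $a$ or by $b$. If it violates none, then no deletion beats it.

The modified typology is idempotent and reversible, again by the proof of Lemma 1. Its faithfulness constraints are MAX and the $N$ IDENT constraints, since DEP is never violated. When the features combine freely, $|\mathcal X|\ge 2^N$, so $2^f\le 2|\mathcal X|$. *The problem is therefore polynomial on decisive data, for every markedness graph, all banned patterns, and markedness constraints of any arity.* With a total P-map, it is polynomial on all data.

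The lemmas also yield guarantees that do not depend on the number of forms. Consider the error-driven learner that starts with $D=\emptyset$ and conjectures $H(D)$. Hearing a form outside $H(D)$ is an *error*, upon which the learner adds that form to $D$.

**Claim 2.** *Let $L=\mathcal L(\gg^*)$ be any language of an idempotent, reversible typology, with $\mathcal X$ possibly infinite.*

*a. On any stream of forms from $L$, the error-driven learner makes at most $(f2^{f-1}+1)m^2$ errors. Whenever its conjecture differs from $L$, some form of $L$ would cause an error.*

*b. Let $\pi$ be the faithfulness order of $\gg^*$, and let $n=|\mathcal C|$. Let $G(x)$ be the surface form of a $\gg^*$-winner of $x$, with $G(x)=x$ on $L$. Draw $s\ge(n\ln n+\ln(1/\delta))/\varepsilon$ underlying forms independently from any distribution $\mu$, and run (7) on their images under $G$ alone. With probability at least $1-\delta$, the set of forms on which $\mathcal L(\gg_\pi)$ and $L$ disagree has $\mu$-probability at most $\varepsilon$.*

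*Proof.* (a) For each arc, consider the $m$ sets $T$ produced by step (7b). Count the markedness constraints in all these sets, over all arcs. The total is at most $(f2^{f-1}+1)m^2$. Adding a datum can only shrink each set. If no set shrinks, then no ranking $\gg_\pi$ changes, and by Lemma 3 the datum was already in $H(D)$. So every error lowers the total. The second assertion is Lemma 4.

(b) Call a ranking $\gg$ *bad* if $\mu\{x\mid G(x)\notin\mathcal L(\gg)\}>\varepsilon$. By the usual union bound (Blumer et al. 1987), the probability that some bad ranking accepts all the data is at most $n^ne^{-\varepsilon s}\le\delta$. Outside that event, $\gg_\pi$ is not bad. It remains to see that every form $x$ on which the two languages disagree has $G(x)\notin\mathcal L(\gg_\pi)$. If $x\in L$, this holds because $G(x)=x$. If $x\notin L$, it holds by Lemmas 2 and 3. $\square$

Claim 2b bounds the errors on illicit forms as well as on licit ones, although the learner never hears an illicit form.

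## 3. WITHOUT SYMMETRY OR WITHOUT STRICT DOMINATION, THE ACQUISITION OF PHONOTACTICS IS HARD

How much of the structure used in section 2 is needed? To make the question precise, I fix the faithfulness constraints and let the markedness constraints vary.

Let $\Sigma$ be a finite inventory. A *segmental faithfulness constraint* is a function $F:\Sigma\times\Sigma\to\{0,1\}$, not identically zero, with $F(a,a)=0$ and $F(a,c)\le F(a,b)+F(b,c)$. It is extended to strings of equal length by summing over positions. The symmetric constraints of this kind are exactly the IDENT constraints, since for them $F(a,b)=0$ is an equivalence relation. The asymmetric ones include constraints that protect only one value of a feature, as in Pater (1999). A set of constraints is *nested* if their sets of penalized pairs form a chain under inclusion.

Each fixed $\Sigma$ and fixed nonempty set $\mathcal F$ of segmental faithfulness constraints define a problem (10).

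(10) *Given:* a) markedness constraints, listed as tables on $\mathcal X=\Sigma^\ell$, where every string is a candidate of every string;
b) a set $D$ of strings contained in some language of the resulting typology;
*Find:* a grammar whose language is minimal, under inclusion, among those that contain $D$;
*Size:* $\max\{|\mathcal C|,|\mathcal X|\}$.

In OT, a grammar is a ranking. In HG, it assigns a nonnegative weight to each constraint, and one candidate beats another if its weighted sum of violations is smaller. The proof of Lemma 1 gives idempotency in both frameworks, since that part of the proof does not use symmetry.

**Claim 3.** *In OT, exactly one of the following cases applies to problem (10).*

*a. The constraints in $\mathcal F$ are symmetric and nested. Then the problem is polynomial for all data.*

*b. They are symmetric and not nested. Then the problem is polynomial for decisive data, and NP-hard for arbitrary data.*

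*c. One of them is asymmetric. Then the problem is NP-hard even for complete data.*

**Claim 4.** *In HG, problem (10) is NP-hard for every $\mathcal F$, even for complete data.*

The positive parts follow from section 2. Symmetric constraints yield typologies of type (4a), and $f$ is a constant, so Claim 1b handles decisive data. If the constraints are also nested, number them so that every candidate that satisfies $F_{j+1}$ satisfies $F_j$. Take any ranking. For $j=f-1,\dots,1$, move $F_j$ immediately above $F_{j+1}$ if it is currently below it. For each $M$, these moves do not change which candidates are tied on the constraints above $M$. By (5), they preserve the language. So every language is generated with the order $(F_1,\dots,F_f)$, and Claim 1a handles all data.

The negative parts are proved in the Appendix. For Claims 3c and 4, each clause of a formula is represented by an illicit form with three licit repairs, and the learner must choose one of them. Under reversibility and strict domination, this choice is visible in the data: with the faithfulness cost ranked low, a form and its repair compete in both directions, and only the less marked one survives. Asymmetric faithfulness hides the choice, because it protects the repair without protecting the original form. Weighting hides it too, because two forms both survive whenever their difference in markedness is smaller than the cost of changing one into the other.

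Claim 3b shows that Claim 1b cannot be extended to all data, even for $f=2$, unless P = NP. The last claim shows that its exponential factor is needed as well.

**Claim 5.** *For typologies of type (4a) with unbounded $f$, problem (1) is NP-hard even for complete data. Under the Exponential Time Hypothesis, it cannot be solved for such data in time $2^{o(f)}$ times a polynomial in the size of the instance.*

The reduction in Magri (2011) goes through languages of least cardinality. A language that is minimal under inclusion need not have least cardinality, so all the reductions below work directly with inclusion.

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

The structure that makes phonotactics learnable can be supplied by the theory of faithfulness. When repairs are reversible, markedness constraints may interact in any way at all. The only search that remains is for the order of the faithfulness constraints. This explains when Biased Constraint Demotion works, and it gives the P-map a precise computational role: a total P-map removes that search.

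The results also bear on the choice between ranking and weighting. Jesney and Tessier (2011) argue that weighting has advantages for restrictive learning. Learnability arguments for strict domination have appealed to the error counts of particular algorithms (Magri 2016) or to generalization error (Enguehard et al. 2018). Claims 3 and 4 compare the learning problems themselves. They agree with Magri's conjecture that the universal problem is hard in both frameworks. But they show that the frameworks come apart once plausible assumptions are made. Among the theories in table (2), with markedness left unrestricted and assuming P ≠ NP, complete data can be handled efficiently *if and only if* the constraints are ranked and faithfulness is symmetric.

Three questions remain open. First, reversibility does not in general hold for epenthesis, or for MAX constraints specific to a class of segments. It would be useful to know which conditions on markedness keep these cases tractable. Second, the reductions for Claims 3 and 4 use markedness constraints that inspect whole strings. They do not settle the status of HG, or of non-decisive data without a P-map, when markedness is strictly binary. Third, Claim 1b follows Magri in counting all forms in the size of an instance. Claims 1a and 2 avoid that count, but the algorithms still inspect the candidates of each datum. The search for algorithms polynomial in the number of features is thus where the markedness graph may yet matter.

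## 5. APPENDIX

**5.1. Preliminaries.** A search problem is called NP-hard here if a polynomial algorithm that is correct on the stated instances would imply P = NP. For complete data, it suffices to construct data $D$ that are always contained in some language, and that are themselves a language iff a given formula is satisfiable. One then runs the supposed algorithm for its allotted time and checks whether its output generates exactly $D$.

Subsections 5.2 and 5.3 reduce from 3-SAT (Garey and Johnson 1979). The formula has at least two clauses. Clause $c$ has literals $\lambda_{c1},\lambda_{c2},\lambda_{c3}$ on three distinct variables, and every variable occurs. The strings used have logarithmic length. Since $\Sigma$ is fixed, $|\mathcal X|$ is polynomial.

Each reduction designates certain strings as *live*. A live string violates once each constraint that it is said to violate, and satisfies the other markedness constraints. One extra markedness constraint $J$ is satisfied by all live strings. Every other string is *dead*, and violates every markedness constraint twice, including $J$. This has the consequences in (11), in both frameworks.

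(11) a. A dead candidate never beats the faithful candidate of a live string.

b. If $J$ is top ranked, or has a large enough weight, then no dead string is licit.

For two given segments $a\neq b$, let $\langle u\rangle$ be the result of replacing each 0 in the bit string $u$ by $ab$ and each 1 by $ba$. Flipping one bit thus changes one $a$ to $b$ and one $b$ to $a$.

**5.2. Proof of Claim 3.** The two lemmas below supply the negative parts of the claim.

**Lemma 6.** *If some $F_0\in\mathcal F$ is asymmetric, then problem (10) in OT is NP-hard for complete data.*

*Proof.* Choose $a,b$ with $F_0(a,b)=0$ and $F_0(b,a)=1$. Give the clauses distinct binary addresses $u_c$ of equal length. The live strings are
$$x_c=\langle u_c\rangle aaa,\quad y_{c1}=\langle u_c\rangle baa,\quad y_{c2}=\langle u_c\rangle aba,\quad y_{c3}=\langle u_c\rangle aab .$$
Each literal $\lambda$ has a markedness constraint $M_\lambda$. The string $x_c$ violates the constraints of the three literals of $c$. The string $y_{ci}$ violates the same constraints, except that $M_{\neg\lambda_{ci}}$ replaces $M_{\lambda_{ci}}$. Let $D$ consist of all the strings $y_{ci}$.

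Consider the rankings with $J$ first, $F_0$ second, the literal constraints next, and the other faithfulness constraints last. Changing $y_{ci}$ into any other live string violates $F_0$. So all these rankings make $D$ licit. If the formula has a satisfying assignment, rank the constraints of the true literals above those of the false ones. Then each $x_c$ is beaten by a string $y_{ci}$ with $\lambda_{ci}$ true. By (11b), the language is exactly $D$.

Conversely, let $\gg$ generate $D$. Let $F$ be the highest faithfulness constraint that penalizes $(a,b)$ or $(b,a)$. No literal constraint is above $F$. Otherwise, the highest literal constraint would be the first constraint to distinguish any live strings. It is not constant on $D$, so some datum would be beaten by another.

Since $x_c$ is illicit, its faithful candidate is beaten by a winner, whose surface form lies in $D$. That winner cannot change the address, since it would then lose on $F$. So it is some $y_{ci}$, and therefore $M_{\lambda_{ci}}\gg M_{\neg\lambda_{ci}}$. Declaring $\lambda$ true iff $M_\lambda\gg M_{\neg\lambda}$ thus satisfies every clause. $\square$

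**Lemma 7.** *If the constraints in $\mathcal F$ are symmetric and not nested, then problem (10) in OT is NP-hard.*

*Proof.* Choose constraints $F_1,F_2$ and segments $a,b,a',b'$ with
$$F_1(a,b)=1,\quad F_2(a,b)=0,\quad F_1(a',b')=0,\quad F_2(a',b')=1 .$$
A live string consists of a *row* name in $\{a,b\}^k$ followed by a *column* name in $\{a',b'\}^k$, with $k$ logarithmic in the number of clauses. Between live strings, $F_1$ is violated iff the row changes, and $F_2$ iff the column changes.

Take one row and one column for each triple $(c,i,s)$, where $c$ is a clause, $i\in\{1,2,3\}$ and $s\in\{0,1\}$. Each clause thus has six rows and six columns. All cells of this grid are live. The cell in row $(c,i,s)$ and column $(c',i',s')$ is *even* if $s=s'$, and *odd* otherwise.

Besides $J$, there are two disjoint sets $\mathcal A$ and $\mathcal B$ of markedness constraints. The set $\mathcal A$ has a constraint $A_\lambda$ for each literal and a constraint $P_c$ for each clause. In row $(c,i,s)$, the odd cells violate $A_{\lambda_{c1}},A_{\lambda_{c2}},A_{\lambda_{c3}}$. The even cell in column $(c',i',s)$ violates the same constraints, except that $A_{\neg\lambda_{ci'}}$ replaces $A_{\lambda_{ci'}}$. It also violates $P_{c'}$. The set $\mathcal B$ is defined in the same way, with rows and columns exchanged and with even and odd exchanged.

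The data are three further live strings $d_0,d_1,d_2$, placed in two new rows and two new columns. The string $d_1$ shares its column with $d_0$, and $d_2$ shares its row with $d_0$. The string $d_0$ violates nothing, $d_1$ violates all of $\mathcal A$, and $d_2$ violates all of $\mathcal B$.

For an order $>$ of $\mathcal A$, let $\mathrm{Row}(>)$ be the set of live strings that are optimal within their row when judged by $\mathcal A$ in that order. This set contains $D$. It is the language of any ranking that begins $J\gg F_1\gg\mathcal A\gg F_2$, with $\mathcal A$ ordered by $>$. Symmetrically, each order of $\mathcal B$ defines a language $\mathrm{Col}(>)$ that contains $D$.

An order of $\mathcal A$ *encodes* the assignment in which $\lambda$ is true iff $A_\lambda>A_{\neg\lambda}$, and likewise for $\mathcal B$. The facts in (12) hold, together with their mirror images under the two exchanges.

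(12) a. If the assignment encoded by $>$ falsifies $c$, then $\mathrm{Row}(>)$ contains all odd cells in the rows of $c$.

b. If the formula is satisfiable, then for each clause $c'$ there is an order $>$ such that $\mathrm{Row}(>)\setminus D$ contains only even cells in the columns of $c'$.

For (12a), compare an even cell with an odd cell in a row of $c$. Only some $A_{\lambda_{ci'}}$ prefers the even cell. It is outranked by $A_{\neg\lambda_{ci'}}$, which prefers the odd cell. The odd cells of the row tie with one another, so they are all optimal.

For (12b), fix a satisfying assignment. Rank the constraints of true literals first, then those of false literals, then the constraints $P_c$, with $P_{c'}$ last. In each row of the grid, the odd cells lose to an even cell that corresponds to a true literal. An even cell in a column $(c'',i',s)$ with $c''\ne c'$ loses to the one in column $(c',i',s)$.

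Now let $\gg$ be any solution of the instance. Let $R$ be its highest faithfulness constraint that penalizes $(a,b)$, and $Q$ the highest that penalizes $(a',b')$. Since $d_0$ does not beat $d_1$, the constraint $R$ is above all of $\mathcal A$. Since $d_0$ does not beat $d_2$, the constraint $Q$ is above all of $\mathcal B$.

Suppose that $R=Q$ or $R\gg Q$, and let $>$ be the restriction of $\gg$ to $\mathcal A$. Then $R$ is above all of $\mathcal A\cup\mathcal B$, so no live string is beaten by a candidate in another row. Another live candidate in the same row violates $Q$. It can therefore beat the faithful candidate only by being better according to $>$. Hence $\mathcal L(\gg)\supseteq\mathrm{Row}(>)$.

Assume that the formula is satisfiable, but that the assignment encoded by $>$ falsifies some clause $c$. By the mirror image of (12b), some language $\mathrm{Col}(>')$ consists of $D$ and of odd cells in the rows of $c$. By (12a), it is included in $\mathrm{Row}(>)$. The inclusion is proper, because $\mathrm{Row}(>)$ also meets the rows of the other clauses. This contradicts the minimality of $\mathcal L(\gg)$. The case $Q\gg R$ is the mirror image of this one.

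So, if the formula is satisfiable, every solution encodes a satisfying assignment on $\mathcal A$ or on $\mathcal B$. Checking these two assignments decides satisfiability. $\square$

**5.3. Proof of Claim 4.** Choose $a,b$ such that some constraint in $\mathcal F$ penalizes $(a,b)$. On strings of the form $\langle u\rangle$, flipping one bit in either direction has the faithfulness cost
$$p=\sum_{F\in\mathcal F} w_F\,\big(F(a,b)+F(b,a)\big),$$
where $w_F$ is the weight of $F$. Any positive value of $p$ can be obtained with positive weights.

Give the clauses and the variables distinct binary addresses $u_c$ and $u_v$ of equal length. Repeat each bit six times, so that a change of address costs at least $6p$. The live strings are
$$x_c=\langle u_c000\rangle,\quad y_{c1}=\langle u_c100\rangle,\quad y_{c2}=\langle u_c010\rangle,\quad y_{c3}=\langle u_c001\rangle,$$
$$z_v=\langle u_v000\rangle,\quad z'_v=\langle u_v110\rangle .$$
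Each literal $\lambda$ has a markedness constraint $M_\lambda$, whose weight I write $w_\lambda$. The string $x_c$ violates the constraints of the three literals of $c$. The string $y_{ci}$ violates those of the two literals other than $\lambda_{ci}$. The string $z_v$ violates $M_v$ and $M_{\neg v}$, and $z'_v$ violates nothing. Let $D$ consist of all live strings except the $x_c$. These data are all licit when $p$ is large enough.

Suppose that the formula has a satisfying assignment. Choose $p=4$. Give weight 6 to the true literals, weight 1 to the false ones, and a large weight to $J$. Each $x_c$ is illicit, since changing it to a string $y_{ci}$ with $\lambda_{ci}$ true saves 6 and costs 4. No datum is beaten:

- a change of address saves at most 12 and costs at least 24;
- changing $y_{ci}$ to $y_{cj}$ saves at most 5 and costs 8;
- changing $z_v$ to $z'_v$ saves 7 and costs 8;
- changing $y_{ci}$ to $x_c$, or $z'_v$ to $z_v$, saves nothing.

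By (11), the language is exactly $D$.

Conversely, suppose that some weighting generates $D$. Since $z_v$ is licit, $w_v+w_{\neg v}\le 2p$ for every variable $v$. In particular, the faithful candidate of $x_c$ costs at most $6p$, so no change of address beats it. Yet $x_c$ is illicit, so it is beaten by a winner whose surface form lies in $D$. That form must be some $y_{ci}$, which requires $w_{\lambda_{ci}}>p$.

The literals of weight greater than $p$ therefore meet every clause. They include no complementary pair, since $w_v+w_{\neg v}\le 2p$. So the formula is satisfiable. $\square$

**5.4. Proof of Claim 5.** An instance of Positive 1-in-3-SAT is a family of three-element sets of variables, called clauses. The question is whether some assignment makes exactly one variable of each clause true. The problem is NP-complete (Schaefer 1978). Under the Exponential Time Hypothesis, it has no algorithm running in time $2^{o(N)}$ times a polynomial, where $N$ is the number of variables (Jonsson et al. 2017).

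For each clause $c$, take a class of four forms: $x_c$, and a form $y_{cv}$ for each $v\in c$. Each variable $v$ has a binary feature, which is positive on the forms $y_{cv}$ and negative on all others. Let $F_v$ be its IDENT constraint, and let $M_v$ penalize its negative value. This typology is of type (4a), with $f=N$. Let $D$ consist of the forms $y_{cv}$. They are all licit when the faithfulness constraints are ranked on top.

Given a solution of the instance, rank the constraints in four groups:
$$\{F_v\mid v\text{ false}\}\gg\{M_v\mid v\text{ true}\}\gg\{F_v\mid v\text{ true}\}\gg\{M_v\mid v\text{ false}\}.$$
Each $x_c$ is beaten by $y_{cv}$, where $v$ is the true variable of $c$. Changing $y_{cv}$ to $y_{cv'}$ violates both $F_v$ and $F_{v'}$, and one of these is in the top group. No markedness constraint prefers $x_c$ to $y_{cv}$. So the language is exactly $D$.

Conversely, let $\gg$ generate $D$, and declare $v$ true iff $M_v\gg F_v$. Since $x_c$ is beaten by some $y_{cv}$, every clause has a true variable. Suppose that a clause $c$ had two, say $v$ and $v'$. The constraints that distinguish $y_{cv}$ from $y_{cv'}$ are $M_v,F_v,M_{v'},F_{v'}$, and the highest of them would be a markedness constraint. One of these two data would then be beaten by the other. So every clause has exactly one true variable. Since $f=N$, both assertions of the claim follow. $\square$

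## REFERENCES

- Blumer, Anselm, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. 1987. "Occam's Razor". *Information Processing Letters* 24:377–380.
- Enguehard, Émile, Edward Flemming, and Giorgio Magri. 2018. "Statistical learning theory and linguistic typology: a learnability perspective on OT's strict domination". In *Proceedings of the Society for Computation in Linguistics* 1.
- Garey, Michael R., and David S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.
- Hayes, Bruce. 2004. "Phonological Acquisition in Optimality Theory: The Early Stages". In *Constraints in Phonological Acquisition*, ed. R. Kager, J. Pater, and W. Zonneveld, 158–203. Cambridge University Press.
- Held, Michael, and Richard M. Karp. 1962. "A dynamic programming approach to sequencing problems". *Journal of the Society for Industrial and Applied Mathematics* 10:196–210.
- Jesney, Karen, and Anne-Michelle Tessier. 2011. "Biases in Harmonic Grammar: the road to restrictive learning". *Natural Language and Linguistic Theory* 29:251–290.
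- Jonsson, Peter, Victor Lagerkvist, Gustav Nordh, and Bruno Zanuttini. 2017. "Strong partial clones and the time complexity of SAT problems". *Journal of Computer and System Sciences* 84:52–78.
- Legendre, Géraldine, Yoshiro Miyata, and Paul Smolensky. 1990. "Harmonic Grammar: A formal multi-level connectionist theory of linguistic well-formedness: Theoretical foundations". In *Proceedings of the Twelfth Annual Conference of the Cognitive Science Society*, 388–395.
- Magri, Giorgio. 2011. "On the complexity of the problem of the acquisition of phonotactics in Optimality Theory". Ms., ROA 1138.
- Magri, Giorgio. 2013. "The error-driven ranking model of the early stage of the acquisition of phonotactics: An initial result on restrictiveness". Rutgers Optimality Archive.
- Magri, Giorgio. 2016. "Error-driven learning in Optimality Theory and Harmonic Grammar: a comparison". *Phonology* 33:493–532.
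- Magri, Giorgio. 2018. "Idempotency, output-drivenness and the faithfulness triangle inequality". *Journal of Logic, Language and Information* 27:1–60.
- Magri, Giorgio, and René Kager. 2015. "How to Choose Successful Losers in Error-Driven Phonotactic Learning". In *Proceedings of the 14th Meeting on the Mathematics of Language*, 126–138.
- McCarthy, John J., and Alan Prince. 1995. "Faithfulness and Reduplicative Identity". *University of Massachusetts Occasional Papers in Linguistics* 18:249–384.
- Pater, Joe. 1999. "Austronesian nasal substitution and other NC effects". In *The Prosody-Morphology Interface*, ed. R. Kager, H. van der Hulst, and W. Zonneveld, 310–343. Cambridge University Press.
- Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell.
- Prince, Alan, and Bruce Tesar. 2004. "Learning Phonotactic Distributions". In *Constraints in Phonological Acquisition*, ed. R. Kager, J. Pater, and W. Zonneveld, 245–291. Cambridge University Press.
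- Schaefer, Thomas J. 1978. "The complexity of satisfiability problems". In *Proceedings of the Tenth Annual ACM Symposium on Theory of Computing*, 216–226.
- Steriade, Donca. 2001. "The phonology of perceptibility effects: The P-map and its consequences for constraint organization". Ms., UCLA.
- Tesar, Bruce. 2014. *Output-Driven Phonology: Theory and Learning*. Cambridge University Press.
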